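# Equitable Online Ranking Without Preset Thresholds: Order-Optimal Competitive Ratios for Gini-Type Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online ranking algorithms that promote equity typically reward each listing's sign-ups up to a preset threshold. The classical threshold-free alternative is *Gini welfare*: total sign-ups multiplied by one minus their Gini coefficient. We study this objective with $n$ listings, adversarial arrivals, arbitrary choice functions revealed on arrival, and real-time sign-up counts. We show that the optimal competitive ratio is $\Theta(1/\log\log n)$. This is one case of a general characterization. For every generalized Gini welfare function whose average weights satisfy a doubling condition, the optimal ratio is the reciprocal of an explicit index defined by Kraft's inequality, up to factors that depend only on the doubling constant. A deterministic balancing algorithm that computes its own thresholds attains this ratio. No randomized algorithm does better, even when users see a single position. For Gini welfare, every balancing algorithm with fixed positive penalty functions has ratio $O(1/\sqrt{\log n})$, so adapting the penalties is necessary. The characterization also holds for online allocation of divisible goods with unnormalized additive values.

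**Key words:** online matching, display ranking, Gini index, fair division, competitive analysis

## 1. Introduction

A platform that always displays its most appealing listings first can leave most other listings without any connections. A recent study of VolunteerMatch (hereafter VM 2023) shows that this can be corrected in the field. Penalizing volunteering opportunities after each sign-up raised the weekly number of opportunities with a sign-up by 8–9%, with no meaningful loss in total sign-ups.

The theory behind that intervention gives each opportunity a threshold and discounts sign-ups beyond it. The platform's underlying goal, however, is a large and evenly spread set of sign-ups. A threshold captures this goal only if it suits the amount of traffic, which an adversarial model leaves unknown. VM (2023) closes by calling for online ranking algorithms under other notions of fairness.

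Welfare economics has a standard way to combine volume and evenness without thresholds. If opportunity $i$ receives $Z_i$ sign-ups and $G(\mathbf Z)$ is their Gini coefficient, then *Gini welfare* (Sen 1976) is

$$\Big(\sum_i Z_i\Big)\big(1-G(\mathbf Z)\big)=\frac1n\sum_{i,j}\min\{Z_i,Z_j\}.\tag{1}$$

It belongs to the *generalized Gini* family (Weymark 1981), in which an opportunity's weight depends on its rank in the distribution. In (1), a sign-up for one opportunity can raise the value of a sign-up for another, so the theory of online allocation with diminishing returns does not apply. This leads to our question: *how well can an online ranking algorithm do when equity is measured by the shape of the entire sign-up distribution?*

**A Characterization.** We answer this question, up to constant factors, for all generalized Gini functions that satisfy a doubling condition (Assumption 2). The optimal ratio is $\Theta(1/\lambda)$, where the *Kraft index* $\lambda$ is computed from the weights alone. The constants depend only on the doubling constant. Three cases follow.

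| Objective | Optimal competitive ratio |
|---|---|
| Gini welfare | $\Theta(1/\log\log n)$ |
| S-Gini welfare with fixed parameter $r>1$ | $\Theta\big((\log\log n)^{-(r-1)}\big)$ |
| Weight $\gamma\le 1/4$ on total sign-ups, $1-\gamma$ on Gini welfare | $\Theta\big(1/\log\log\min\{n,1/\gamma\}\big)$ |

Thus no constant guarantee exists for Gini welfare, but the loss grows only doubly logarithmically with the size of the market.

**An Algorithm That Sets Its Own Thresholds.** Our algorithm keeps the form of a balancing algorithm: it maximizes a weighted sum of sign-up probabilities. The new feature is that an opportunity's multiplier depends on the counts of the other opportunities. We prove that fixed positive penalty functions cannot attain the optimal order for Gini welfare.

Section 2 presents the model and the characterization. Section 3 treats fixed penalties, the doubling condition, and divisible goods. Section 4 concludes. All proofs are in the appendices.

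### 1.1. Further Related Work

Balancing algorithms are central to online budgeted allocation (Mehta et al. 2007) and online assortment (Golrezaei et al. 2014). For divisible resources, constant ratios are known for separable concave rewards (Devanur and Jain 2012) and for concave objectives with diminishing returns (Patton 2026, Kesselheim et al. 2026). Gini welfare is in neither class.

Closest to our work is Banerjee et al. (2026). They show that water-filling is minimax optimal for symmetric concave objectives when each arrival supplies a fixed divisible quantity, whoever receives it. Their formula gives a ratio above $1/2$ for Gini welfare, and ratios of order $1/n$ for Nash and egalitarian welfare. In their model the total allocated is fixed. In ours, sign-up probabilities differ across opportunities, so efficiency and equity compete, and this rules out a constant ratio.

With heterogeneous values, online fair division has focused on power means, using normalization or predictions for the more egalitarian ones (Banerjee et al. 2022, Barman et al. 2022, Huang et al. 2025). Generalized Gini objectives have been studied in offline ranking (Do and Usunier 2022) and in stochastic bandits (Busa-Fekete et al. 2017). Aleksandrov et al. (2018) study online mechanisms that reduce inequality indices. We know of no earlier tight competitive ratio for (1) with heterogeneous values and adversarial arrivals.

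We borrow several techniques:

- Grouping ranks geometrically is standard for ordered objectives (Chakrabarty and Swamy 2019).
- Our hard instance eliminates candidates gradually, as in the winner-picking problem of Awerbuch et al. (1996).
- Our reserve term is in the spirit of the set-aside of Banerjee et al. (2022).
- We compare with the benchmark through pseudo-rewards, as do Goyal et al. (2020) and VM (2023).

## 2. Online Display Ranking with Rank-Weighted Welfare

### 2.1. Model

We use the dynamics and benchmark of VM (2023) and change only the objective. We write $[x]=\{1,\dots,x\}$, and logarithms are base 2.

**Model Dynamics.** There are $n$ opportunities, and $T$ volunteers arrive one at a time. When shown a ranking $\vec S$, volunteer $t$ signs up for opportunity $i$ with probability $\phi_{i,t}(\vec S)$, and she signs up for at most one opportunity. The choice functions are arbitrary and fixed in advance. The platform learns each one on arrival, selects a ranking, and observes the outcome. It does not know $T$. The vector $\mathbf Z_t$ counts the sign-ups after period $t$.

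**Assumption 1.** *For any nonnegative multipliers $\psi_1,\dots,\psi_n$, the platform can find a ranking that maximizes $\sum_i\psi_i\phi_{i,t}(\vec S)$.*

This assumption matters only for computation.

**Platform Objective.** Let $Z_{(1)}\ge\dots\ge Z_{(n)}$ be the sorted counts. Given weights $0\le w_1\le\dots\le w_n$, not all zero, the platform maximizes the expectation of $W(\mathbf Z_T)$, where

$$W(\mathbf Z)=\sum_{k=1}^n w_kZ_{(k)}=\int_0^\infty\Phi\big(|\{i:Z_i>z\}|\big)\,dz,\qquad \Phi(k)=w_1+\dots+w_k.\tag{2}$$

The *average weight* $a_k=\Phi(k)/k$ is the value of one sign-up when sign-ups are spread evenly over $k$ opportunities. It is nondecreasing in $k$. We set $a_k=a_n$ for $k>n$.

**Assumption 2 (Doubling).** *There is a constant $D\ge2$ such that $a_{2k}\le Da_k$ for all $k\ge1$.*

Under this assumption $a_1>0$, and we rescale so that $a_1=w_1=1$. Up to scaling, the three objectives in the table are as follows for $k\le n$:

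- Gini welfare has $a_k=k$, so $D=2$.
- S-Gini welfare (Donaldson and Weymark 1980) has $a_k=k^{r-1}$, so $D=\max\{2,2^{r-1}\}$.
- The bi-criteria objective has $a_k=\gamma+(1-\gamma)k/n$, so $D=2$.

**Performance Metric.** The benchmark $\mathrm{OPT}(\mathcal I)$ is the expected welfare of the best adaptive policy that knows all choice functions of instance $\mathcal I$ in advance, but not the realized choices.

**Definition 1 (Competitive Ratio).** *For fixed $n$ and $W$, the competitive ratio $CR(\pi)$ of an online algorithm $\pi$ is the infimum of $\mathbb E[W(\mathbf Z_T)]/\mathrm{OPT}(\mathcal I)$ over instances with $\mathrm{OPT}(\mathcal I)>0$.*

A volunteer is *single-position* if she considers only the top-ranked opportunity and signs up with a probability that depends only on her and that opportunity.

### 2.2. Algorithm Design and Analysis

We first define the index that governs the problem and give an upper bound for all algorithms. We then present an algorithm that matches it. The *scales* are the elements of $\mathcal K=\{1,2,4,\dots\}\cap[n]$.

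**Definition 2 (Kraft Index).** *A code is a family of positive integers $(\ell_k)_{k\in\mathcal K}$ with $\sum_{k}2^{-\ell_k}\le1$. The Kraft index of $W$ is*

$$\lambda=\min_{\text{codes }\ell}\ \max_{k\in\mathcal K}\ \frac{a_{k\ell_k}}{a_k}.$$

The minimum exists because the ratios take finitely many values, and $\lambda\ge1$.

**Proposition 1 (Upper Bound on Competitive Ratio).** *Under Assumption 2, every online algorithm, deterministic or randomized, has competitive ratio at most $C_D/\lambda$, where $C_D$ depends only on $D$. This holds even if all volunteers are single-position.*

In the hard instance, the platform can give many sign-ups to a few opportunities or a few sign-ups to many. Each of these plans pays off fully only if new opportunities of its kind keep appearing, and the platform cannot tell which plan will last. The proof is in Appendix A.2.

An algorithm must therefore invest in plans that have not yet paid off. The following example shows the cost of not doing so.

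**Example 1.** *Consider Gini welfare with $\Phi(k)=k^2$ and $n-1$ single-position volunteers. Volunteer $t$ accepts opportunity $n$ with probability $1$, opportunity $t$ with probability $1/4$, and no other. An algorithm that maximizes the expected immediate gain always shows opportunity $n$, because this gains $1$ and the alternative gains at most $3/4$. Its welfare is $n-1$. Showing opportunity $t$ to volunteer $t$ earns at least $(n-1)^2/16$ in expectation.*

Our algorithm keeps one threshold for each scale. It measures its progress by

$$V(\mathbf Z)=\sum_{k=1}^n a_kZ_{(k)},$$

which is within a factor $2D$ of $W(\mathbf Z)$.

**Definition 3 (Rank Balancing).** *Fix a code $\ell$ attaining $\lambda$. Given counts $\mathbf Z$, call a scale $k$ active if $ka_k\le V(\mathbf Z)$. Set $m_k(\mathbf Z)=0$ for inactive scales, and for active scales set*

$$m_k(\mathbf Z)=2Z_{(k)}+2^{-\ell_k}\,\frac{V(\mathbf Z)}{ka_k}.\tag{3}$$

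*The multiplier of opportunity $i$ is*

$$\psi_i(\mathbf Z)=\max\big(\{1\}\cup\{a_k:k\in\mathcal K,\ Z_i<m_k(\mathbf Z)\}\big).$$

*The algorithm $\pi^{\rm RB}$ shows volunteer $t$ a ranking that maximizes $\sum_i\psi_i(\mathbf Z_{t-1})\phi_{i,t}(\vec S)$.*

The first term of (3) treats an opportunity as being at rank $k$ until it has twice the count found at that rank. The second term is a reserve. It lets scale $k$ stake a $2^{-\ell_k}$ share of current welfare on a plan that has not yet paid off.

The multipliers can be computed in $O(n\log n)$ time. If a sign-up probability is a position weight times an appeal, the algorithm simply sorts opportunities by appeal times multiplier.

**Theorem 1 (Lower Bound on Competitive Ratio for Rank Balancing).** *Under Assumption 2, for arbitrary choice functions, $CR(\pi^{\rm RB})\ge c_D/\lambda$, where $c_D>0$ depends only on $D$. Hence the optimal competitive ratio is $\Theta(1/\lambda)$, with constants depending only on $D$.*

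The proof, in Appendix A.3, has three steps.

1. Kraft's inequality makes all the reserves affordable at once, so the multipliers collected by the algorithm sum to $O(V)$.
2. While $V$ stays within a factor of two, the reserve prevents $m_k$ from doubling more than $O(\ell_k)$ times. As a result, only $O(k\ell_k)$ opportunities are ever denied the multiplier $a_k$. The algorithm therefore undervalues a sign-up by a factor of about $a_{k\ell_k}/a_k\le\lambda$.
3. A moment bound turns these two pathwise facts into a comparison with the adaptive benchmark.

**Corollary 1 (Gini-Type Objectives).** *Let $n\ge4$.*

*(a) For S-Gini welfare with fixed $r>1$, the optimal competitive ratio is $\Theta((\log\log n)^{-(r-1)})$, with constants depending only on $r$. Gini welfare is the case $r=2$.*

*(b) For the bi-criteria objective with $\gamma\in[0,1]$, let $H=\min\{n,1/\gamma\}$. The optimal ratio is $\Theta(1/\log\log H)$ if $H\ge4$ and $\Theta(1)$ otherwise, with absolute constants.*

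## 3. Scope of the Characterization

**Fixed Penalties Are Not Enough.** Call a balancing algorithm *static* if the multiplier of each opportunity $i$ is $\psi_i(Z_i)$, for a positive nonincreasing function $\psi_i$ chosen in advance. The functions may depend on $i$ and $n$. This includes every balancing algorithm of VM (2023) whose penalty function is positive, with any thresholds.

**Proposition 2.** *For Gini welfare, every static balancing algorithm has competitive ratio $O(1/\sqrt{\log n})$, even with single-position volunteers.*

**The Role of Doubling.** Some restriction like Assumption 2 is needed, because a sharp rise in the average weights at a large rank forces a poor ratio.

**Proposition 3.** *Take any generalized Gini function and any integer $k\ge1$ with $8k\le n$ and $a_{8k}>0$. Every online algorithm has competitive ratio at most $a_{7k}/a_{8k}+e^{-k/2}$.*

**Connection to Fair Division.** Suppose divisible goods arrive online, and agent $i$ has value $v_{it}\ge0$ for good $t$. On each arrival the algorithm chooses fractions $x_{it}\ge0$ with $\sum_ix_{it}=1$. Its goal is to maximize $W(\mathbf u)$, where $u_i=\sum_tv_{it}x_{it}$. Values are not normalized, and no predictions are available.

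**Corollary 2.** *Under Assumption 2, the optimal competitive ratio for divisible goods is $\Theta(1/\lambda)$, with constants depending only on $D$. For Gini welfare it is $\Theta(1/\log\log n)$.*

The reduction behind Corollary 2 preserves the order of the ratio, but we make no claim about its running time.

## 4. Conclusion

A platform can pursue a large and even distribution of sign-ups without deciding in advance how many sign-ups are enough. For doubling rank-weighted objectives, the Kraft index gives the cost of doing so online, and a balancing algorithm with self-adjusting thresholds attains it up to constants.

We have not optimized these constants, and the leading constant for Gini welfare remains open. Like the theory in VM (2023), our guarantee also requires known choice functions and real-time counts. Extending it to delayed counts would bring it closer to practice.

## Appendix A: Omitted Details from Section 2.2

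Throughout, $d=\log D$, and $C$ denotes a constant that depends only on $D$ and may change between occurrences.

### A.1. Preliminary Facts

The first five facts use Assumption 2 and hold for all nonnegative real vectors.

**(F1)** *If $j\le xk$ for a real $x\ge1$, then $a_j\le Dx^da_k$.*

Apply Assumption 2 $\lceil\log x\rceil$ times.

**(F2)** *$V\le W\le2DV$.*

At least $k/2$ indices $j\le k$ satisfy $j\ge k/2$, and each has $a_j\ge a_k/D$. Thus $\Phi(k)/(2D)\le\sum_{j\le k}a_j\le\Phi(k)$. Now use the integral form in (2) for both $V$ and $W$.

**(F3)** *$\sum_{k\in\mathcal K}ka_kZ_{(k)}\le2DV(\mathbf Z)$.*

The blocks of ranks $(k/2,k]$ for $k\in\mathcal K$ are disjoint. Block $k$ contributes at least $(k/2)(a_k/D)Z_{(k)}$ to $V$.

**(F4)** *For every permutation $\sigma$ of $[n]$, $V(\mathbf Z)\le\sum_ia_{\sigma(i)}Z_i$.*

This is the rearrangement inequality.

**(F5)** *For any finite sum, $V(\sum_{j\ge1}\mathbf Y^j)\le D^2\sum_jj^{2d}V(\mathbf Y^j)$.*

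Let $\sigma_j(i)$ be the rank of $i$ in $\mathbf Y^j$, and let $\tau(i)=\min_j2j^2\sigma_j(i)$. For any $x>0$, at most $\sum_jx/(2j^2)\le x$ opportunities have $\tau(i)\le x$. Sorting by $\tau$ therefore gives a permutation with $\sigma(i)\le\tau(i)\le2j^2\sigma_j(i)$ for all $j$. Apply (F4) and then (F1).

**(F6)** *Let $r_1,\dots,r_T\ge0$ be adapted to a filtration $(\mathcal F_t)$, and let $R=\sum_tr_t$. Suppose $\mathbb E[\sum_{s\ge t}r_s\mid\mathcal F_t]\le A$ for all $t$. Then $\mathbb E[R^\nu]\le\nu!\,A^{\nu-1}\mathbb E[R]$ for every integer $\nu\ge1$.*

This is a classical energy inequality (see Garsia 1973). To prove it, note that $R^\nu\le\nu!\sum_{t_1\le\dots\le t_\nu}r_{t_1}\cdots r_{t_\nu}$. Conditioning on $\mathcal F_{t_{\nu-1}}$ and summing over $t_\nu$ gives a factor of at most $A$. Repeat until only $t_1$ remains.

### A.2. Proof of Proposition 1

The claim is trivial if $\lambda=1$, so assume $\lambda>1$.

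**Step (i): Selecting Scales.** For $k\in\mathcal K$, let $L_k$ be the largest integer $L$ with $a_{kL}<\lambda a_k$, or $\infty$ if every $L$ qualifies. Note that $L_k\ge1$. We must have $\sum_k2^{-L_k}\ge1$. Otherwise, replacing the infinite values by large integers would give a code with maximum ratio below $\lambda$.

Since $\sum_{L\ge1}2^{-L/2}<3$, some finite value $L$ is shared by at least $2^{L/2}/3$ scales. Put $P=L+1$. Each of these scales satisfies

$$a_{kP}\ge\lambda a_k.\tag{4}$$

List these scales in increasing order and keep every $\lceil\log 2P\rceil$-th one, starting with the first. Then discard the largest scale kept, and call the remaining set $J$.

Because $\sqrt2>5/4$, there is an absolute constant $P_0$ such that $|J|\ge(5/4)^P$ whenever $P\ge P_0$. If $P<P_0$, then (4) and (F1) give $\lambda\le DP_0^d$, and the proposition is trivial. So assume $P\ge P_0$.

Consecutive kept scales differ by a factor of at least $2P$. Hence, for every $k\in J$ and also for the discarded scale,

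$$P\sum_{k'\in J,\ k'<k}k'\le\frac{Pk}{2P-1}\le k.\tag{5}$$

**Step (ii): The Random Instance.** For each $k\in J$ and $s\in[P]$, form a group $B_{k,s}$ of $k$ opportunities, with all groups disjoint. By (5), applied to the discarded scale, there are enough opportunities.

Draw independent lifetimes $\tau_k$ with $\Pr[\tau_k\ge s]=(4/5)^{s-1}$ for $s\ge1$. There are $P$ phases, each with $M$ single-position volunteers. In phase $s$, a volunteer signs up with probability $1/a_{kP}$ if the top opportunity lies in a group $B_{k,s}$ with $\tau_k\ge s$. Otherwise she does not sign up.

With probability at least $1-(1-(4/5)^{P-1})^{|J|}\ge1-1/e$, some $k\in J$ has $\tau_k\ge P$. In that case the benchmark can cycle through $B_{k,s}$ in each phase $s$. Each of these $kP$ opportunities then has a binomial count with mean $M/(ka_{kP})$.

Take $M$ to be a large multiple of all scales. Then, with probability at least $1/2$, every one of these counts is at least half its mean. In that event the welfare is at least $\Phi(kP)\cdot M/(2ka_{kP})=MP/2$. Therefore

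$$\mathbb E[\mathrm{OPT}]\ge(1-1/e)MP/4.\tag{6}$$

**Step (iii): Bounding Any Online Algorithm.** Order the opportunities by increasing scale, with those in no group last. Within scale $k$, list the groups $s=\min\{\tau_k,P\},\dots,1$ in that order, followed by the remaining groups of that scale.

By (5), when $s\le\tau_k$, each member of $B_{k,s}$ has position at most $k(\tau_k-s+2)$. Let $N_{k,s}$ be the number of sign-ups the algorithm obtains for $B_{k,s}$. It is zero when $s>\tau_k$. By (F4) and (F1),

$$V(\mathbf Z_T)\le D\sum_{k\in J}\ \sum_{s\le\min\{\tau_k,P\}}(\tau_k-s+2)^d\,a_kN_{k,s}.$$

The history through phase $s$ determines $N_{k,s}$ and whether $\tau_k\ge s$. Given any such history with $\tau_k\ge s$, the remaining lifetime $\tau_k-s$ is geometric with mean $4$. Its moments are therefore absolute constants, and

$$\mathbb E[V(\mathbf Z_T)]\le C\,\mathbb E\Big[\sum_{k,s}a_kN_{k,s}\Big].$$

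By (4), each volunteer adds at most $\max_{k\in J}a_k/a_{kP}\le1/\lambda$ to the last expectation. With (F2), this gives $\mathbb E[W(\mathbf Z_T)]\le CMP/\lambda$. Comparing with (6), some instance in the support has ratio at most $C/\lambda$. $\square$

### A.3. Proof of Theorem 1

Fix an instance. Run $\pi^{\rm RB}$ and the benchmark on it with independent randomness, and let $\mathcal F_t$ be their joint history through period $t$. Let $X_{i,t}$ and $X^*_{i,t}$ indicate their respective sign-ups, and let $\mathbf Z^*$ be the benchmark's final counts.

Write $\psi_{i,t}=\psi_i(\mathbf Z_{t-1})$ and define the pseudo-rewards

$$\theta_t=\sum_i\psi_{i,t}X_{i,t},\qquad\rho_t=\sum_i\psi_{i,t}X^*_{i,t}.$$

Both use the algorithm's multipliers. Since the algorithm's ranking maximizes the weighted sign-up probability,

$$\mathbb E[\rho_t\mid\mathcal F_{t-1}]\le\mathbb E[\theta_t\mid\mathcal F_{t-1}].\tag{7}$$

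**Step (i): Lower Bounding the Algorithm with Pseudo-Rewards.**

**Lemma 1.** *On every sample path and for every $t$, $\sum_{s\le t}\theta_s\le(4D+4)V(\mathbf Z_t)$.*

*Proof.* Write $\mathbf Z=\mathbf Z_t$, $V=V(\mathbf Z)$ and $m_k=m_k(\mathbf Z)$. Consider the opportunity of rank $j$ in $\mathbf Z$. Thresholds never decrease over time, so the sign-up that raised its count from $z$ to $z+1$ had multiplier at most

$$a_j+\sum_{k\in\mathcal K,\ k>j}a_k\mathbf 1\{z<m_k\}.$$

Sum this over all sign-ups. The first terms total $V$. For each active $k$, fewer than $k$ opportunities have rank below $k$, and at most $m_k+1$ integers $z\ge0$ satisfy $z<m_k$. Inactive scales contribute nothing. Hence

$$\sum_{s\le t}\theta_s\le V+\sum_{k\text{ active}}\Big(2ka_kZ_{(k)}+2^{-\ell_k}V+ka_k\Big).$$

The first part of the sum is at most $4DV$ by (F3). The second is at most $V$ by Kraft's inequality. The third is at most $2V$, because $ka_k$ at least doubles from one scale to the next and is at most $V$ on active scales. $\square$

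**Step (ii): Upper Bounding the Benchmark with Pseudo-Rewards.** For an integer $h\ge0$, *epoch $h$* is the set of periods

$$E_h=\{t:\ 2^h\le\max\{1,V(\mathbf Z_{t-1})\}<2^{h+1}\}.$$

It is an interval, possibly empty, and $\mathcal F_{t-1}$ determines whether $t\in E_h$. Let $c=d+6$.

**Lemma 2.** *Let $k\in\mathcal K$ satisfy $ka_k\le2^h$. On every sample path, at most $ck\ell_k$ opportunities $i$ have $\psi_{i,t}<a_k$ for some $t\in E_h$.*

*Proof.* Multipliers are at least $a_1=1$, so we may assume $k\ge2$. Then $h\ge1$, and throughout the epoch $V(\mathbf Z_{t-1})\ge2^h$ and scale $k$ is active.

Put $f=2^{h-\ell_k}/(ka_k)$. For $t\in E_h$, let $y_t$ be $f/2$ plus the $k$-th largest entry of $\mathbf Z_{t-1}$. The sequence $y_t$ is nondecreasing. By (F3) and $V(\mathbf Z_{t-1})<2^{h+1}$,

$$f/2\le y_t\le(f/2)\big(1+8D\,2^{\ell_k}\big).$$

So the epoch splits into at most $\ell_k+d+5\le c\ell_k$ intervals, on each of which $y_t\in[y,2y)$ for some $y$.

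Fix one such interval. If $\psi_{i,t}<a_k$ for a period $t$ in it, then

$$Z_{i,t-1}\ge m_k(\mathbf Z_{t-1})\ge2y_t\ge2y.$$

Counts never decrease, so every such $i$ has count at least $2y$ at the start of the interval's last period. At that moment the $k$-th largest count is below $2y$. Thus each interval contributes fewer than $k$ opportunities. $\square$

Let $\mathbf Y^h$ count the benchmark's sign-ups during $E_h$, and let $R_h=\sum_{t\in E_h}\rho_t$.

**Lemma 3.** *On every sample path, $V(\mathbf Y^h)\le C\lambda\,R_h(1+R_h/2^h)^d$.*

*Proof.* Assume $E_h$ is nonempty, and let $b_i=\min_{t\in E_h}\psi_{i,t}$. Then $\sum_ib_iY^h_i\le R_h$. Let $\kappa$ be the largest scale with $\kappa a_\kappa\le2^h$.

Define a permutation $\sigma$ by listing three groups in turn:

1. the opportunities with $b_i<a_\kappa$, in increasing order of $b_i$;
2. the other opportunities with $Y_i^h\ge1$;
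3. all remaining opportunities.

By (F4), it suffices to show that $a_{\sigma(i)}\le C\lambda(1+R_h/2^h)^d\,b_i$ in the first two groups.

*First group.* Let $k$ be the smallest scale with $a_k>b_i$. Then $2\le k\le\kappa$ and $a_k\le Da_{k/2}\le Db_i$. Every opportunity $i'$ listed no later than $i$ has $b_{i'}<a_k$, so Lemma 2 gives $\sigma(i)\le ck\ell_k$. By (F1) and the choice of the code,

$$a_{\sigma(i)}\le Dc^da_{k\ell_k}\le Dc^d\lambda a_k\le D^2c^d\lambda b_i.$$

*Second group.* Here $b_i\ge a_\kappa$. If $2\kappa>n$, then $a_{\sigma(i)}\le a_{2\kappa}\le Db_i$.

Otherwise $2\kappa$ is a scale, and the maximality of $\kappa$ gives $2^h<2\kappa a_{2\kappa}\le2D\kappa a_\kappa$. Each member of the second group adds at least $a_\kappa$ to $R_h$. The group therefore has at most $R_h/a_\kappa\le2D\kappa R_h/2^h$ members. The first group has at most $c\kappa\ell_\kappa$ members by Lemma 2. Hence $\sigma(i)\le\kappa\ell_\kappa(c+2DR_h/2^h)$, and (F1) gives

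$$a_{\sigma(i)}\le D(c+2DR_h/2^h)^d\,\lambda a_\kappa\le C\lambda(1+R_h/2^h)^d\,b_i.\qquad\square$$

**Step (iii): Taking Expectations.** Let $\nu=\lceil d\rceil+1$.

**Lemma 4.** *For every $h\ge0$, $\mathbb E[V(\mathbf Y^h)]\le C\lambda2^h$.*

*Proof.* During $E_h$ every multiplier is below $2^{h+1}$, because an active scale has $a_k\le V(\mathbf Z_{t-1})$. Apply Lemma 1 just before the last period of the epoch, and add that period's multiplier. This gives, on every sample path,

$$\sum_{t\in E_h}\theta_t\le(4D+5)2^{h+1}.$$

Let $r_t=\rho_t\mathbf 1\{t\in E_h\}$. By (7) and the tower property, for every $t\ge0$,

$$\mathbb E\Big[\sum_{s>t}r_s\,\Big|\,\mathcal F_t\Big]\le\mathbb E\Big[\sum_{s>t}\theta_s\mathbf 1\{s\in E_h\}\,\Big|\,\mathcal F_t\Big]\le(4D+5)2^{h+1}.$$

Since also $r_t<2^{h+1}$, (F6) applies with $A=(4D+6)2^{h+1}$, and $\mathbb E[R_h]\le A$. Thus $\mathbb E[(R_h/2^h)^\nu]\le C$. By Lemma 3,

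$$\mathbb E[V(\mathbf Y^h)]\le C\lambda2^h\,\mathbb E[(1+R_h/2^h)^\nu]\le C\lambda2^h.\qquad\square$$

Let $\mu=\mathbb E[V(\mathbf Z_T)]$. By (F2), the theorem follows once we show that $\mathbb E[V(\mathbf Z^*)]\le C\lambda\mu$.

*Case $\mu\ge1/2$.* Let $\bar h$ be the smallest nonnegative integer with $2^{\bar h}\ge\mu$, so that $2^{\bar h}\le2\mu$. By Markov's inequality, the event $\mathcal E=\{V(\mathbf Z_T)<2^{\bar h+1}\}$ has probability at least $1/2$. It depends only on the algorithm's run, so it is independent of $\mathbf Z^*$.

On $\mathcal E$, every period lies in one of the epochs $0,\dots,\bar h$, so $\mathbf Z^*=\sum_{h\le\bar h}\mathbf Y^h$. Apply (F5) with the epochs in reverse order, and then Lemma 4:

$$\tfrac12\mathbb E[V(\mathbf Z^*)]\le\mathbb E[\mathbf 1_{\mathcal E}V(\mathbf Z^*)]\le C\lambda\sum_{h=0}^{\bar h}(\bar h-h+1)^{2d}\,2^h\le C\lambda2^{\bar h}\le C\lambda\mu.$$

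*Case $\mu<1/2$.* Let $Q=\sum_t\max_{\vec S}\sum_i\phi_{i,t}(\vec S)$. Until the first sign-up all multipliers equal $1$, so the algorithm maximizes the probability of a sign-up. Hence $\mu\ge1-e^{-Q}$. This forces $Q<1$, and therefore $\mu\ge Q/2$.

Let $N$ be the benchmark's total number of sign-ups, so that $\mathbb E[N]\le Q$. Applying (F6) to its sign-up indicators, with $A=1+Q\le2$, gives $\mathbb E[N^\nu]\le CQ$. At most $N$ entries of $\mathbf Z^*$ are positive, so (F1) gives $V(\mathbf Z^*)\le DN^{d+1}\le DN^\nu$. Therefore $\mathbb E[V(\mathbf Z^*)]\le CQ\le C\mu$. $\square$

### A.4. Proof of Corollary 1

By Proposition 1 and Theorem 1, it suffices to estimate $\lambda$. We use two observations: $\lambda\ge1$, and among any $q$ scales, a code gives one of them length at least $\log q$.

(a) Let $K=|\mathcal K|=\lfloor\log n\rfloor+1$. The code $\ell_k=\lceil\log K\rceil$ gives $\lambda\le\lceil\log K\rceil^{r-1}$. Conversely, at least $K/2$ scales are at most $\sqrt n$, so $\lambda\ge\min\{\log(K/2),\sqrt n\}^{r-1}$.

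(b) Rescaling does not change $\lambda$, so take $a_k=\gamma+(1-\gamma)\min\{k,n\}/n$. Since $\lambda\le a_n/a_1\le H$, we may assume $H\ge4$.

For the upper estimate, give the $j$-th largest scale $k$ the length $\ell=\lceil2\log(j+1)\rceil$. This is a code, and $k\le n2^{1-j}$. If $j\le2\log H+2$, then $a_{k\ell}/a_k\le\ell=O(\log\log H)$. A larger $j$ occurs only when $H=1/\gamma$, and then

$$\frac{a_{k\ell}}{a_k}\le1+\frac{\ell k}{\gamma n}\le1+\ell\,2^{-j/2}=O(1).$$

For the lower estimate, at least $\lfloor(\log H)/2\rfloor$ scales lie in $[n/H,\,n/\sqrt H]$. Each of them satisfies $a_k\le2k/n$ and $a_{k\ell}\ge(k/n)\min\{\ell,\sqrt H\}$. Hence $\lambda=\Omega(\log\log H)$. $\square$

## Appendix B: Omitted Details from Section 3

### B.1. Proof of Proposition 2

Use the scaling $W(\mathbf Z)=\sum_{i,j}\min\{Z_i,Z_j\}$, and let $n$ be large. Put $K=\lfloor(\log n)/3\rfloor$ and $q=\lceil\sqrt K\rceil$. Define levels $z_j=4^jz_0$ for $j\in[K]$. The integer $z_0$ will tend to infinity with $n$ fixed.

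**Selecting Opportunities.** For each opportunity $i$, choose a $j\in[K]$ that minimizes $2^j\psi_i(z_j)$. At least $n/K$ opportunities share the same minimizer $j^*$. Let $u=z_{j^*}$.

Among these opportunities, call the $N=K2^K$ with the smallest $\psi_i(u)$ *targets*. From the rest, select $N_j=4q\,2^{K+j^*-j}$ *decoys of class $j$* for each $j\in[K]$. This uses at most $K2^K+4q\,4^K\le n/K$ opportunities. For every target $i$, decoy $i'$ and $j\in[K]$,

$$2^{j-j^*}\psi_{i'}(z_j)\ge\psi_{i'}(u)\ge\psi_i(u).\tag{8}$$

**The Instance.** Let $p=2^{-K}$. There are $M=Nqu/p$ single-position volunteers, each interested in one target and one decoy. Each target is assigned $M/N$ volunteers, who accept it with probability $p$. Each class-$j$ decoy is assigned $M/(KN_j)$ volunteers, who accept it with probability $p_j=2^{j-j^*+1}p\le1$. All these numbers of volunteers are integers.

If the benchmark always shows the target, each target has a binomial count with mean $qu$. Hence $\mathrm{OPT}\ge N^2qu/4$ for large $z_0$.

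**The Algorithm's Welfare.** A class-$j$ decoy that is always shown receives $Mp_j/(KN_j)=z_j/2$ sign-ups in expectation. So, with probability tending to one, no class-$j$ decoy ever exceeds $z_j$ sign-ups, for any $j$.

On this event, (8) shows that once a target has $u$ sign-ups, the decoy's score is at least twice the target's. Scores are positive, so that target receives no further sign-ups. Use (2) with $\Phi(k)=k^2$, the inequality $(x+y)^2\le2x^2+2y^2$, and the identity $N_j\sqrt{z_j}=4qN\sqrt u/K$. These give

$$W(\mathbf Z_T)\le2N^2u+\frac{32q^2N^2u}{K^2}\sum_{j,j'\in[K]}2^{-|j-j'|}\le2N^2u+\frac{96q^2N^2u}{K}.$$

Outside the event, $W\le nM$, which contributes $o(\mathrm{OPT})$ in expectation as $z_0\to\infty$. The ratio is therefore $O(1/q+q/K)=O(1/\sqrt{\log n})$. $\square$

### B.2. Proof of Proposition 3

Let $B$ be a uniformly random subset of $[8k]$ of size $4k$. There are $8k$ single-position volunteers. The first $4k$ accept exactly the opportunities in $[8k]$, and the last $4k$ accept exactly those in $B$. The benchmark gives each of the $8k$ opportunities one sign-up and earns $8k\,a_{8k}$.

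Let $U$ be the set of opportunities the algorithm serves with the first $4k$ volunteers. Given $U$, the variable $|U\setminus B|$ is hypergeometric, with at most $4k$ draws and mean at most $2k$. A hypergeometric variable with $q$ draws exceeds its mean by $x$ with probability at most $e^{-2x^2/q}$ (Hoeffding 1963). Hence $|U\setminus B|\le3k$, except with probability at most $e^{-k/2}$.

When $|U\setminus B|\le3k$, at most $7k$ opportunities are served, so (2) gives $W\le8k\,a_{7k}$. In all cases $W\le8k\,a_{8k}$. Averaging over $B$ proves the claim. $\square$

### B.3. Proof of Corollary 2

**Upper Bound.** In Appendix A.2, replace phase $s$ by one good. It has value $M/a_{kP}$ to the members of each group $B_{k,s}$ with $\tau_k\ge s$, and value zero to everyone else. If some scale survives all phases, equal division within its groups earns $MP$. Step (iii) applies unchanged, with $N_{k,s}$ denoting the total utility of $B_{k,s}$.

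**Lower Bound.** Ignore goods that nobody values. When the first remaining good arrives, let $v$ be its largest value and set $\varepsilon=v/(4nw_n^2)$.

Replace good $t$ by $M_t=\lceil\max_iv_{it}/\varepsilon\rceil$ single-position volunteers who accept $i$ with probability $v_{it}/(\varepsilon M_t)$. Let $x_{it}$ be the expected fraction of these volunteers to whom $\pi^{\rm RB}$ shows $i$ first. This defines an online allocation with $\mathbf u=\varepsilon\mathbb E[\mathbf Z_T]$. The function $W$ is concave and homogeneous, so Theorem 1 gives

$$W(\mathbf u)\ge\varepsilon\,\mathbb E[W(\mathbf Z_T)]\ge(c_D/\lambda)\,\varepsilon\,\mathrm{OPT},$$

where $\mathrm{OPT}$ is the benchmark of the ranking instance.

Let $\mathbf x^*$ be an optimal offline allocation, with utilities $\mathbf u^*$. In the ranking instance, show $i$ first with probability $x^*_{it}$, independently for each volunteer of good $t$. The resulting counts satisfy $\mathbb E|\varepsilon Z_i-u^*_i|\le\sqrt{\varepsilon u^*_i}$.

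The function $W$ is $w_n$-Lipschitz in the $\ell_1$ norm. Moreover, both $\|\mathbf u^*\|_1$ and $v$ are at most $W(\mathbf u^*)$. By the Cauchy–Schwarz inequality,

$$\varepsilon\,\mathrm{OPT}\ge W(\mathbf u^*)-w_n\sqrt{\varepsilon n\,W(\mathbf u^*)}\ge W(\mathbf u^*)/2.$$

Therefore $W(\mathbf u)\ge\frac{c_D}{2\lambda}W(\mathbf u^*)$. $\square$
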